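# Necessary and Sufficient Conditions for Universal Consistency of Robust Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust kernel density estimator (RKDE) is an M-estimate, under a loss $\rho$, of the center of a sample mapped into a reproducing kernel Hilbert space. It is known to be weakly $L^1$ consistent for square integrable densities and a class of smooth, strictly convex losses. We determine which losses make it consistent for every density. Within a class that contains all convex losses and the usual redescending ones, this happens if and only if $\rho'(x+1/x)/\rho'(x)\to1$ and $\liminf x\rho'(x)/\rho(x)>0$ as $x\to\infty$. Convergence is then almost sure, with exponentially small error probabilities. We also obtain rates for the previously studied losses and for Huber and power losses. In dimension three or more, the RKDE and the ordinary kernel estimator have asymptotically equal $L^1$ risk at every density. In dimension one, robustification slows the rate for smooth densities from $n^{-2/5}$ to $n^{-1/3}$.

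**Keywords:** Kernel Density Estimation, M-Estimation, Reproducing Kernel Hilbert Space, Universal Consistency

## 1. Introduction

Suppose $X_1,X_2,\ldots$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$ with pdf $f$, and write $\mu_n$ for the empirical measure of the first $n$. Fix a pdf $K(z)=q(|z|)$ with $q$ continuous and nonincreasing. Put $K_\sigma=\sigma^{-d}K(\cdot/\sigma)$, and assume that $k_\sigma(x,y)=K_\sigma(x-y)$ is positive-semidefinite. The Gaussian, Laplacian and Student kernels qualify.

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $k_\sigma$, with feature map $\Phi_\sigma(x)=k_\sigma(\cdot,x)$. Norms and inner products without a subscript are those of $\mathcal H_\sigma$. We set

$$\tau=\|\Phi_\sigma(x)\|^2=q(0)\sigma^{-d}.$$

The kernel density estimator (KDE) is $\bar f_\sigma^n=\frac1n\sum_i\Phi_\sigma(X_i)$, and its expectation is $\bar f_\sigma=K_\sigma*f$.

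By a *loss* we mean a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ that is not identically zero. A *robust kernel density estimator* $f_\sigma^n$ is a minimizer over $\mathcal H_\sigma$ of

$$J(g)=\frac1n\sum_{i=1}^n\rho\big(\|\Phi_\sigma(X_i)-g\|\big)\tag{1}$$

that lies in the convex hull of the $\Phi_\sigma(X_i)$. One always exists, because the hull is compact and projecting onto it increases none of the distances in (1). If $\rho$ is strictly increasing, all minimizers lie in the hull. We do not assume uniqueness, and in probability statements $f_\sigma^n$ is a measurable choice.

A bandwidth sequence $\sigma=\sigma_n$ is *admissible* if $\sigma\to0$ and $n\sigma^d\to\infty$. With such bandwidths the KDE is $L^1$ consistent for every pdf. Theorem 3 identifies the losses for which the RKDE shares this property, and Theorem 8 compares the risks of the two estimators.

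### 1.1. Related Work

The RKDE is due to Kim and Scott (2012), who proved a representer theorem and studied its computation and influence function. The closest work to ours, and the strongest consistency result for the RKDE that we know of, is Theorem 5 of Vandermeulen and Scott (2013). It gives $L^1$ convergence in probability for $f\in L^2$ and certain smooth, strictly convex, Lipschitz losses. That paper leaves $L^1$ rates open. Later consistency results for robust kernel methods concern different estimators, based on scaling and projection (Vandermeulen and Scott, 2014) or on the median of means (Humbert et al., 2020). In Euclidean space, Minsker and Strawn (2023) study the related question of how far the geometric median lies from the mean.

For the KDE, Devroye (1983) proved exponential $L^1$ convergence for every pdf and every admissible bandwidth sequence. We use this in the form

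$$\bar R_n:=\mathbb E\|\bar f_\sigma^n-f\|_1\to0,\qquad \mathbb P\big(\|\bar f_\sigma^n-f\|_1>\bar R_n+t\big)\le e^{-nt^2/2};\tag{2}$$

see Devroye and Lugosi (2001). The second statement is a case of McDiarmid's (1989) inequality: if a function of $n$ independent variables moves by at most $c$ when one variable is changed, it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nc^2))$.

From Vandermeulen and Scott (2013) we take the idea of locating the minimizer by comparing its risk with $J(0)$, and the bound $\|\bar f_\sigma\|\le\|f\|_2$ (their Lemmas 7 and 8). Their contraction argument uses boundedness of $\|\bar f_\sigma\|$, which is where $f\in L^2$ enters. We work with the weights of the estimator instead, and control them through its level sets.

## 2. Level Sets of Weighted KDEs

Both estimators belong to

$$\mathcal D_\sigma=\{K_\sigma*\nu:\ \nu\text{ a probability measure}\}\subset\mathcal H_\sigma.$$

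Each $g=K_\sigma*\nu$ in this set is a pdf satisfying

$$0\le g\le\tau,\qquad\|g\|^2=\int g\,d\nu\le\tau,\qquad\|\Phi_\sigma(x)-g\|^2=\tau+\|g\|^2-2g(x).$$

So $g$ is unusually close to $\Phi_\sigma(X_i)$ only if $g(X_i)$ is large. We need to know that this happens for few indices, even when $g$ depends on the sample.

Let $\lambda$ be Lebesgue measure and $B(x,r)$ the open ball. For bounded measurable $h$ define

$$h^*(y)=\sup_{x\in B(y,\sigma)}|h(x)|,\qquad N_\sigma(h)=\int h^*(y)\,dy.$$

This is the classical Wiener amalgam norm at scale $\sigma$. Directly from the definition, for any finite signed measure $\nu$,

$$N_\sigma(h*\nu)\le N_\sigma(h)\,|\nu|(\mathbb R^d),\qquad N_\sigma\big(\sigma^{-d}h(\cdot/\sigma)\big)=N_1(h).\tag{3}$$

Hence every $g\in\mathcal D_\sigma$ satisfies

$$N_\sigma(g)\le\kappa:=\int q\big((|y|-1)_+\big)\,dy<\infty.$$

Put $\beta=\int_{B(0,1)}K>0$ and $\omega_f(u)=\sup\{\mu(E):\lambda(E)\le u\}$. Since $f$ is integrable, $\omega_f(u)\to0$ as $u\to0$.

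**Lemma 1** *For every probability measure $\nu$, bounded measurable $h$ and $M>0$,*

$$\nu\{|h|>M\}\le\beta^{-1}\Big(\|K_\sigma*\nu-f\|_1+\omega_f\big(N_\sigma(h)/M\big)\Big).$$

*In particular, every $g\in\mathcal D_\sigma$ satisfies*

$$\frac{\|g\|^2}{\tau}\le\frac M\tau+\beta^{-1}\big(\|g-f\|_1+\omega_f(\kappa/M)\big).\tag{4}$$

**Proof** The set $E=\{h^*>M\}$ has $\lambda(E)\le N_\sigma(h)/M$, and it contains $B(x,\sigma)$ whenever $|h(x)|>M$. Thus

$$\beta\,\nu\{|h|>M\}\le\int_EK_\sigma*\nu\le\|K_\sigma*\nu-f\|_1+\mu(E).$$

For (4), take $h=g=K_\sigma*\nu$ and use $\int g\,d\nu\le M+\tau\,\nu\{g>M\}$. ■

For one of our counterexamples we will apply Lemma 1 with $h=g-f$. The next lemma makes this possible. Its proof, like all omitted proofs, is in Appendix A.

**Lemma 2** *Let $f$ be continuous with compact support. If $\sigma\to0$, $g_\sigma\in\mathcal D_\sigma$ and $\|g_\sigma-f\|_1\to0$, then $N_\sigma(g_\sigma-f)\to0$.*

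## 3. RKDE Consistency

### 3.1. Previous Results and Conditions on the Loss

Write $\psi=\rho'$ and $\varphi(x)=\psi(x)/x$. Vandermeulen and Scott (2013) assume that $\rho$ is strictly convex and strictly increasing, that $\psi$ is bounded, and that $\rho''$ exists and is nonincreasing. They also assume that $\varphi$ is nonincreasing, with some regularity at the origin. We work in a much larger class.

Call a loss *tame* if, on some half-line $[x_0,\infty)$, it is an indefinite integral of a function $\psi$ such that $x^a\psi(x)$ is monotone for some $a\in\mathbb R$. Either direction of monotonicity is allowed, and we take $\psi$ right-continuous. Every convex loss is tame ($a=0$), as is every loss with nonincreasing $\varphi$ ($a=-1$).

The following conditions refer to $x\to\infty$.

(C1) $\psi$ is eventually positive and $\psi(x+1/x)/\psi(x)\to1$.

(C2) $\liminf x\psi(x)/\rho(x)>0$.

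(C3) $\psi=\rho'$ is eventually positive and differentiable, and $x\psi'(x)/\psi(x)\to p-1$ for some $p\in(0,\infty)$.

Condition (C3) is used only for rates. It implies (C1), since $\log\psi$ is then eventually Lipschitz in $\log x$. It also makes $x^{1-p/2}\psi(x)$ eventually increasing. This gives tameness, $x\psi(x)\to\infty$ and $\rho(x)\le(2/p)x\psi(x)+O(1)$, and hence (C2).

Every loss of Vandermeulen and Scott satisfies (C3) with $p=1$. Indeed, their $\psi$ is concave, increasing and bounded, so

$$0\le x\psi'(x)\le2\big(\psi(x)-\psi(x/2)\big)\to0.$$

Huber's loss also satisfies (C3) with $p=1$, and $\rho(x)=x^p$ satisfies it for every $p>0$.

### 3.2. Consistency Theorem and Proof

**Theorem 3** *For a tame loss $\rho$, the following are equivalent.*

*(a) Conditions (C1) and (C2) hold.*

*(b) There is a constant $C_0=C_0(\rho,K)$ with the following property. For every pdf $f$ and $\varepsilon>0$ there is $\sigma_0>0$ such that*

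$$\|f_\sigma^n-f\|_1\le C_0\|\bar f_\sigma^n-f\|_1+\varepsilon$$

*for all $\sigma\le\sigma_0$, all $n$, all points $X_1,\ldots,X_n\in\mathbb R^d$ and every RKDE built from them.*

*(c) There is $c=c(\rho,K)>0$ such that, for every pdf $f$, admissible bandwidth sequence, choice of RKDEs and $\varepsilon>0$,*

$$\mathbb P\big(\|f_\sigma^n-f\|_1>\varepsilon\big)\le e^{-cn\varepsilon^2}\quad\text{for all large }n.$$

*In particular, $\|f_\sigma^n-f\|_1\to0$ almost surely.*

*(d) For every pdf $f$ and admissible bandwidth sequence, some choice of RKDEs satisfies $\|f_\sigma^n-f\|_1\xrightarrow{p}0$.*

The criterion depends on neither the kernel nor the dimension. Convex losses always satisfy (C2), because $\rho(x)\le x\psi(x)$. The table lists some consequences.

| Loss | Consistent for every pdf? |
|---|---|
| Convex with $\psi$ bounded, including Huber and absolute loss | Yes |
| $x^p$ for any $p>0$, including the nonconvex range $p<1$ | Yes |
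| $\exp(x^p)-1$ | Exactly when $p<2$ |
| The convex loss with $\psi(x)=2^{\lfloor\log_2x\rfloor}$ | No, (C1) fails |
| Cauchy loss $\log(1+x^2)$ | No, (C2) fails |
| Bounded tame losses, such as Hampel, Tukey and Welsch | No, (C2) fails |

It is convenient to regard the loss as a function of the squared distance. Put

$$L(s)=\rho(\sqrt s),\qquad W(s)=\varphi(\sqrt s)/2.$$

For large $s$, $L$ is locally Lipschitz, with right derivative $W(s)$ and left derivative $W(s-)$.

**Lemma 4** *Let $\rho$ be tame.*

*(i) If (C2) holds, there is $A\ge1$ such that, for all large $s$,*

$$0<L(s)\le AsW(s)\qquad\text{and}\qquad W(t)\le AW(s)\ \text{ for } s/5\le t\le s.$$

*(ii) If (C2) fails, then $\liminf_{s\to\infty}L(8s)/L(s)=1$.*

*(iii) If (C1) holds, then $W(s+h)/W(s)\to1$ as $s\to\infty$, uniformly for $h$ in bounded sets.*

*(iv) If (C2) holds and (C1) fails, there are $\gamma>0$ and $t_j\to\infty$ such that the infimum of $W$ over one of the intervals $(t_j-7,t_j)$ and $(t_j+1,t_j+7)$ is at least $1+\gamma$ times its supremum over the other.*

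From now on we abbreviate $m=\bar f_\sigma^n$ and $g=f_\sigma^n$, and set

$$\delta=\|m\|^2/\tau,\qquad S=\tau+\|g\|^2,\qquad s_i=\|\Phi_\sigma(X_i)-g\|^2=S-2g(X_i).$$

The next lemma is deterministic. Its second part extends the representer theorem of Kim and Scott (2012) to losses with corners.

**Lemma 5** *Let $\rho$ be tame and satisfy (C2). There are $\tau_0,\delta_0>0$, depending only on $\rho$, such that whenever $\tau\ge\tau_0$ and $\delta\le\delta_0$, every RKDE $g$ has the following properties.*

*(i) $\|g\|^2<\tau/4$, and $\tau/4<s_i\le S<5\tau/4$ for all $i$.*

*(ii) $g=\sum_i\alpha_i\Phi_\sigma(X_i)$ with $\alpha_i=w_i/\sum_jw_j$, where $w_i$ lies between $W(s_i-)$ and $W(s_i)$, and $0<w_i\le AW(S)$.*

*(iii) $\|g\|\le4A\|m\|$.*

In this situation let $v_i=w_i/W(S)$, and let $\bar v$ be the average of the $v_i$. Since $\sum_i|\alpha_i-v_i/n|=|1-\bar v|$ and each $\Phi_\sigma(X_i)$ is a pdf,

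$$\|g-m\|_1\le\sum_i\Big|\alpha_i-\frac1n\Big|\le\frac2n\sum_i|v_i-1|.\tag{5}$$

The last two lemmas supply counterexamples. Each defeats every choice of minimizer.

**Lemma 6** *If $\rho$ is tame and (C2) fails, there are a compactly supported pdf $f$ and an admissible bandwidth sequence for which, almost surely, every choice of RKDEs has $\liminf_n\|f_\sigma^n-f\|_1>0$.*

**Lemma 7** *If $\rho$ is tame, (C2) holds and (C1) fails, the conclusion of Lemma 6 holds with an infinitely differentiable $f$.*

**Proof of Theorem 3** (a)⇒(b). Fix $M>0$. For large $\tau$ define

$$\theta=\beta^{-1}\big(\|m-f\|_1+\omega_f(\kappa/M)\big),\qquad\eta=\sup_{s\ge\tau,\ 0\le h\le2M+1}\Big|\frac{W(s-h)}{W(s)}-1\Big|.$$

Lemma 1 with $\nu=\mu_n$ and $h=g$ gives $\mu_n\{g>M\}\le\theta$. Inequality (4), applied to $m$, gives $\delta\le M/\tau+\theta$.

Suppose $\delta\le\delta_0$. By Lemma 5(ii), $|v_i-1|\le\eta$ when $g(X_i)\le M$, and $|v_i-1|\le A$ for all $i$. So (5) yields $\|g-m\|_1\le2\eta+2A\theta$. If instead $\delta>\delta_0$, then $\|g-m\|_1\le2\le2(M/\tau+\theta)/\delta_0$.

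Put $C_0=1+2(A+1/\delta_0)/\beta$. In both cases,

$$\|g-f\|_1\le C_0\|m-f\|_1+C_0\,\omega_f(\kappa/M)+2\eta+\frac{2M}{\delta_0\tau}.$$

Choose $M$ so that the second term is at most $\varepsilon/2$. For this $M$, Lemma 4(iii) shows that the last two terms tend to zero as $\sigma\to0$. They depend on neither $n$ nor the data, so (b) follows.

(b)⇒(c). Apply (b) with $\varepsilon/2$. For large $n$ we have $\sigma\le\sigma_0$ and $\bar R_n\le\varepsilon/(4C_0)$. Then (2) gives

$$\mathbb P(\|g-f\|_1>\varepsilon)\le\mathbb P\Big(\|m-f\|_1>\frac{\varepsilon}{2C_0}\Big)\le\exp\Big(-\frac{n\varepsilon^2}{32C_0^2}\Big).$$

Almost sure convergence follows from the Borel–Cantelli lemma.

(c)⇒(d) is immediate.

(d)⇒(a). Convergence in probability implies almost sure convergence along a subsequence. If (a) fails, Lemma 6 or Lemma 7 rules this out. ■

### 3.3. Rates of Convergence

Let $R_n=\mathbb E\|f_\sigma^n-f\|_1$. Recall that $\bar R_n$ is the corresponding risk of the KDE.

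**Theorem 8** *Let $\rho$ satisfy (C3) and let the bandwidth sequence be admissible.*

*(a) If $d\ge3$, then $R_n/\bar R_n\to1$ for every pdf $f$. If $d=2$, then $\limsup R_n/\bar R_n\le C(\rho,K)$ for every pdf $f$.*

*(b) In any dimension, if $f\in L^2$ and $\zeta=(2-p)f\cdot(f-\|f\|_2^2)$, then*

$$\mathbb E\big\|\tau(f_\sigma^n-\bar f_\sigma^n)-\zeta\big\|_1\to0.$$

*(c) Let $d=1$, $p\ne2$ and $\int z^2K(z)\,dz<\infty$. For every twice continuously differentiable pdf $f$ with compact support,*

$$R_n\asymp\sigma+(n\sigma)^{-1/2},\qquad\text{whereas}\qquad\bar R_n=O\big(\sigma^2+(n\sigma)^{-1/2}\big).$$

*Thus the best rate of the RKDE is $n^{-1/3}$, while the KDE attains $n^{-2/5}$.*

The proof starts from a deterministic expansion.

**Lemma 9** *Let $\rho$ satisfy (C3). There is $C=C(\rho)$ such that $\|g-m\|_1\le C\delta$ for all large $\tau$. Moreover, for every $\varepsilon>0$ there is $\delta_1>0$ such that, if $\max(\delta,1/\tau)\le\delta_1$, then*

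$$\Big\|\tau(g-m)-\frac{2-p}n\sum_i\big(m(X_i)-\|m\|^2\big)\Phi_\sigma(X_i)\Big\|_1\le\varepsilon\|m\|^2.\tag{6}$$

Next we compare the population version of $\delta$ with the bias $b_\sigma=\|\bar f_\sigma-f\|_1$. No assumption on $f$ is needed.

**Lemma 10** *If $d\ge3$, then $\|\bar f_\sigma\|^2/\tau=o(b_\sigma)$ as $\sigma\to0$. If $d=2$, then $\|\bar f_\sigma\|^2/\tau\le C(K)b_\sigma$.*

The remaining facts concern only the KDE. Estimates of types (i) and (ii) are classical (see Devroye and Györfi, 1985), and we prove the forms we need.

**Lemma 11** *Let the bandwidth sequence be admissible.*

*(i) $\liminf\sqrt n\,\bar R_n>0$.*

*(ii) Under the hypotheses of Theorem 8(c), $b_\sigma=O(\sigma^2)$, and there are $c,C>0$ such that $c(n\sigma)^{-1/2}\le\bar R_n\le b_\sigma+C(n\sigma)^{-1/2}$ for large $n$.*

*(iii) If $f\in L^2$, then $\mathbb E\big|\|m\|^2-\|f\|_2^2\big|\to0$ and $\mathbb E\big\|\frac1n\sum_im(X_i)\Phi_\sigma(X_i)-f^2\big\|_1\to0$.*

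**Proof of Theorem 8** (a) Separating the diagonal terms of $\|m\|^2=n^{-2}\sum_{i,j}k_\sigma(X_i,X_j)$ gives

$$\mathbb E\delta\le\frac1n+\frac{\|\bar f_\sigma\|^2}\tau.\tag{7}$$

By Lemma 9, $|R_n-\bar R_n|\le C\,\mathbb E\delta$. The first term of (7) is $o(\bar R_n)$ by Lemma 11(i). Jensen's inequality gives $b_\sigma\le\bar R_n$, so Lemma 10 handles the second term.

(b) By Lemma 11(iii), the term subtracted from $\tau(g-m)$ in (6) converges to $\zeta$ in expected $L^1$ norm. The same lemma shows that the variables $\|m\|^2$ are uniformly integrable and that $\delta\xrightarrow{p}0$. By Lemma 9, for large $n$ the left side of (6) is always at most a constant times $\|m\|^2$. Its expectation is therefore at most

$$\varepsilon\,\mathbb E\|m\|^2+C\,\mathbb E\big[\|m\|^2\mathbf 1\{\delta>\delta_1\}\big],$$

which tends to $\varepsilon\|f\|_2^2$. Now let $\varepsilon\to0$.

(c) Here $1/\tau=\sigma/q(0)$. A continuous pdf cannot take only the values $0$ and $\|f\|_2^2$, so $\zeta\ne0$. By (b), Jensen's inequality and $b_\sigma=O(\sigma^2)$,

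$$R_n\ge\mathbb E\|m-f+\zeta/\tau\|_1-o(\sigma)\ge\|\zeta\|_1/\tau-b_\sigma-o(\sigma)\ge c\sigma$$

for large $n$. Part (b) also gives $|R_n-\bar R_n|=O(\sigma)$. These two facts imply $R_n\asymp\sigma+\bar R_n$, and Lemma 11(ii) finishes the proof. ■

## 4. Discussion

Theorem 3(b) holds for arbitrary data. Under (C1) and (C2), any $L^1$ consistency theorem for the KDE with vanishing bandwidth therefore transfers to the RKDE. This includes theorems for dependent samples and for data-driven bandwidths.

Removing the hypothesis $f\in L^2$ changes which losses are consistent. The Cauchy loss fails for some pdf by Lemma 6, yet it is weakly consistent for every $f\in L^2$. To see this, note that $W(s)=1/(1+s)$ is positive, satisfies the conclusion of Lemma 4(iii), and satisfies the second inequality of Lemma 4(i) with $A=5$. The first inequality of Lemma 4(i) is needed only to show that the right side of (8) below exceeds $L(\tau)$. For $f\in L^2$, (7) gives $\sqrt\delta\log\tau\xrightarrow{p}0$, so the difference between these two quantities tends to $\log(9/8)$ in probability. Thus the conclusions of Lemma 5 hold with probability tending to one, and so does the bound $\|g-m\|_1\le2\eta+2A\theta$.

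Our characterization concerns a fixed tame loss. It does not cover losses tuned to the sample, or losses so oscillatory that no function $x^a\psi(x)$ is eventually monotone.

## Appendix A. Proofs of Lemmas

The lemmas that do not involve the loss come first.

### A.1. KDE Proofs

**Proof of Lemma 2** For $0<r\le1$, let $u_r$ be the uniform pdf on $B(0,r)$. Write

$$g_\sigma-f=(g_\sigma-g_\sigma*u_{r\sigma})+(g_\sigma-f)*u_{r\sigma}+(f*u_{r\sigma}-f).$$

By (3),

$$N_\sigma(g_\sigma-f)\le N_1(K-K*u_r)+N_1(u_r)\|g_\sigma-f\|_1+N_\sigma(f*u_{r\sigma}-f).$$

For fixed $r$, the second term tends to zero by hypothesis. So does the third, because $f$ is uniformly continuous with compact support. As $r\to0$, $K*u_r\to K$ uniformly, and the integrand defining the first term is dominated by the integrable function $2q((|y|-2)_+)$. So the first term can be made arbitrarily small. ■

**Proof of Lemma 10** Write $\hat h(u)=\int e^{iu\cdot x}h(x)\,dx$. By Bochner's theorem and Fourier inversion,

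$$\Pi(du)=\frac{\hat K(u)\,du}{(2\pi)^dK(0)}$$

is a probability measure with bounded density, and $k_\sigma(x,y)/\tau=\int e^{iu\cdot(x-y)/\sigma}\,\Pi(du)$. Integrating against $f(x)f(y)$ gives

$$\|\bar f_\sigma\|^2/\tau=\int|\hat f(u/\sigma)|^2\,\Pi(du).$$

Since $K$ is bounded below on a ball around the origin,

$$1-\hat K(u)=\int(1-\cos u\cdot z)K(z)\,dz\ge c\min(1,|u|^2).$$

The Fourier transform of $f-\bar f_\sigma$ is bounded in modulus by $b_\sigma$. Hence

$$|\hat f(u/\sigma)|\le\frac{b_\sigma}{c\min(1,|u|^2)}.$$

For $d\ge3$, apply this to one factor of $|\hat f|^2$ to get

$$\frac{\|\bar f_\sigma\|^2}\tau\le\frac{b_\sigma}c\int\frac{|\hat f(u/\sigma)|}{\min(1,|u|^2)}\,\Pi(du).$$

The function $1/\min(1,|u|^2)$ is $\Pi$-integrable. The integral therefore tends to zero, by the Riemann–Lebesgue lemma and dominated convergence.

For $d=2$ we use $|\hat f|\le1$ at low frequencies, as in the proof of Nash's (1958) inequality:

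$$\frac{\|\bar f_\sigma\|^2}\tau\le C\int_{\mathbb R^2}\min(1,b_\sigma^2|u|^{-4})\,du+Cb_\sigma^2=2\pi Cb_\sigma+Cb_\sigma^2.$$

Since $b_\sigma\le2$, the claim follows. ■

**Proof of Lemma 11** Let $\bar Y$ be the average of $n$ iid variables with values in $[0,D]$ and variance $v>0$, where $nv\ge D^2$. Then $Z=\bar Y-\mathbb E\bar Y$ satisfies

$$\mathbb EZ^4\le3v^2/n^2+D^2v/n^3\le4v^2/n^2.$$

By Hölder's inequality, for every constant $y$,

$$\mathbb E|\bar Y-y|\ge\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\tfrac14\sqrt{v/n}.$$

(i) Take a half-space $H$ with $\mu(H)=1/2$, and put $Y_i=\int_Hk_\sigma(x,X_i)\,dx\in[0,1]$. As $\sigma\to0$, $Y_1\to\mathbf 1_H(X_1)$ almost surely, so $v\to1/4$. Since $\|m-f\|_1\ge|\bar Y-1/2|$, the bound above proves (i).

(ii) Taylor's formula gives $b_\sigma\le\frac12\sigma^2\|f''\|_1\int z^2K$. For the upper bound on $\bar R_n$, note that $\operatorname{Var}m(x)\le\tau\bar f_\sigma(x)/n$ and

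$$\int\sqrt{\bar f_\sigma}\le\Big(\pi\int(1+x^2)\bar f_\sigma(x)\,dx\Big)^{1/2}=O(1).$$

For the lower bound, take $Y_i=k_\sigma(x,X_i)$ and $D=\tau$. Uniformly for $x$ in a compact interval on which $f>0$, we have $\sigma v\to f(x)\int K^2$. Thus $nv\ge D^2$ eventually, and $\mathbb E|m(x)-f(x)|\ge c(n\sigma)^{-1/2}$ on this interval. Integrate over it.

(iii) Given $X_1$, the variable $m(X_1)$ has mean within $\tau/n$ of $\bar f_\sigma(X_1)$ and variance at most $\tau\bar f_\sigma(X_1)/n$. Also $\mathbb E\bar f_\sigma(X_1)=\|\bar f_\sigma\|^2\le\|f\|_2^2$. Hence

$$\mathbb E|m(X_1)-f(X_1)|\le\frac\tau n+\sqrt{\frac\tau n}\,\|f\|_2+\|\bar f_\sigma-f\|_2\|f\|_2\to0.$$

Since $\|m\|^2=\frac1n\sum_im(X_i)$, the first claim follows from the $L^1$ law of large numbers for the $f(X_i)$.

For the second claim, choose a continuous compactly supported $h$ with $\int|h-f|f\le\varepsilon$. Compare $\frac1n\sum_im(X_i)\Phi_\sigma(X_i)$ successively with $\frac1n\sum_ih(X_i)\Phi_\sigma(X_i)$, $hm$, $hf$ and $f^2$. The expected total $L^1$ error is at most

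$$\mathbb E|m(X_1)-h(X_1)|+\sup_y\int|h(y)-h(x)|k_\sigma(x,y)\,dx+\|h\|_\infty\bar R_n+\varepsilon.$$

The upper limit of this expression is at most $2\varepsilon$. ■

### A.2. RKDE Proofs

**Proof of Lemma 4** Tameness says that $V(s)=s^\ell W(s)$ is eventually monotone, where $\ell=(a+1)/2$. Put $\Lambda=8^{|\ell|}$. For large $t$ and $t\le s\le8t$,

- $W(t)\le\Lambda W(s)$ if $V$ is nondecreasing;
- $W(s)\le\Lambda W(t)$ if $V$ is nonincreasing.

Also $L$ is eventually positive, and (C2) is equivalent to $\liminf sW(s)/L(s)>0$.

(i) We have $L(s)\le A_0sW(s)$ for some $A_0$ and all large $s$. If $V$ is nondecreasing, there is nothing more to prove. If $V$ is nonincreasing and $s/5\le t\le s$, then

$$A_0sW(s)\ge L(s)\ge\int_{t/2}^tW\ge\frac{tW(t)}{2\Lambda}\ge\frac{sW(t)}{10\Lambda}.$$

(ii) Take $s\to\infty$ along a sequence on which $sW(s)=o(L(s))$. If $V$ is nondecreasing, then $L(s)-L(s/8)\le\Lambda sW(s)$. If $V$ is nonincreasing, then $L(8s)-L(s)\le7\Lambda sW(s)$. Either bound gives the claim.

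(iii) and (iv). In both cases $V$ is eventually positive. Since $(x+1/x)^2=x^2+2+x^{-2}$, condition (C1) is equivalent to $V(s+2+1/s)/V(s)\to1$. By monotonicity, this is equivalent to $V(s+1)/V(s)\to1$.

If that limit holds, then $V(s+j)/V(s)\to1$ for every integer $j$, and monotonicity gives (iii).

If it fails, there are $\gamma>0$ and $t_j\to\infty$ such that the larger of $V(t_j)$ and $V(t_j+1)$ is at least $1+2\gamma$ times the smaller. Now $V$ is monotone and $((t_j+7)/(t_j-7))^{|\ell|}\to1$. So (iv) holds after discarding finitely many $j$. ■

**Proof of Lemma 5** Choose $\tau_0$ so that $V$ is monotone, $L$ is an indefinite integral of $W$, and Lemma 4(i) holds on $[\tau_0/5,\infty)$. Put

$$\bar g=\frac1n\sum_ig(X_i)=\langle g,m\rangle>0.$$

(i) We have $\bar g\le\|g\|\|m\|\le\tau\sqrt\delta$. By Markov's inequality, $g(X_i)>\tau/16$ for at most a fraction $16\sqrt\delta$ of the indices. Suppose $\|g\|^2\ge\tau/4$. Then every other index has $s_i\ge9\tau/8$, so

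$$J(g)\ge(1-16\sqrt\delta)\,L(9\tau/8).\tag{8}$$

By Lemma 4(i),

$$L(9\tau/8)\ge L(\tau)+\frac{\tau W(\tau)}{8A}\ge\Big(1+\frac1{8A^2}\Big)L(\tau).$$

Choose $\delta_0$ with $(1-16\sqrt{\delta_0})(1+1/(8A^2))>1$. Then $J(g)>L(\tau)=J(0)$, which contradicts minimality. So $\|g\|^2<\tau/4$. The bounds on $s_i$ follow from the triangle inequality and $g\ge0$.

(ii) Let $I_i$ be the closed interval with endpoints $W(s_i-)$ and $W(s_i)$. The set

$$\mathcal Z=\Big\{\sum_iw_i\big(g-\Phi_\sigma(X_i)\big):w_i\in I_i\Big\}$$

is compact and convex. If $0\notin\mathcal Z$, there is $u\in\mathcal H_\sigma$ with $\langle z,u\rangle<0$ for all $z\in\mathcal Z$. The right derivative of $t\mapsto J(g+tu)$ at zero is

$$\frac2n\sum_iw_i\langle g-\Phi_\sigma(X_i),u\rangle,$$

where $w_i=W(s_i)$ if the $i$th inner product is nonnegative and $w_i=W(s_i-)$ otherwise. This derivative would be negative, contradicting minimality. Hence $0\in\mathcal Z$.

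Fix weights $w_i\in I_i$ that represent $0$. By (i) and Lemma 4(i), applied also to left limits, we have $0<w_i\le AW(S)$ and

$$w_i\le Aw_j\quad\text{whenever }s_i<s_j.\tag{9}$$

Solving $\sum_iw_i(g-\Phi_\sigma(X_i))=0$ for $g$ gives the representation.

(iii) At least $n/2$ indices $j$ have $g(X_j)\le2\bar g$. If $g(X_i)>2\bar g$, then (9) applies to each such $j$, so $\alpha_i\le2A/n$. Therefore

$$\|g\|^2=\sum_i\alpha_ig(X_i)\le2\bar g+2A\bar g\le4A\|g\|\|m\|.\qquad■$$

**Proof of Lemma 6** By Lemma 4(ii), there are $\tau_j\to\infty$, $j\ge1$, with

$$L(\tau_j/4)>(1-2^{-j-2})L(2\tau_j)>0.$$

Let $\sigma^{(j)}$ be the bandwidth for which $\tau=\tau_j$. Since $K$ and $L$ are continuous and $L(0)=0$, there is a ball $B_j=B(0,r_j)$, with $r_j\le1$, on which

$$L\big(\|\Phi_{\sigma^{(j)}}(x)-\Phi_{\sigma^{(j)}}(0)\|^2\big)\le L(2\tau_j)/2.$$

Define

$$f=\sum_{j\ge1}2^{-j}\,\frac{\mathbf 1_{B_j}}{\lambda(B_j)}.$$

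Let $j=j(n)\to\infty$ so slowly that $\max(\tau_j,4^j)\le\sqrt n$ for large $n$. Then $\sigma=\sigma^{(j(n))}$ is admissible. Since $\mu(B_j)\ge2^{-j}$, Hoeffding's inequality gives

$$\mathbb P\big(\mu_n(B_j)<2^{-j-1}\big)\le\exp(-2n4^{-j-1})\le e^{-\sqrt n/2}.$$

So, almost surely, $\mu_n(B_j)\ge2^{-j-1}$ for all large $n$.

Every squared distance between feature vectors is at most $2\tau$. For these $n$ we therefore have

$$J(\Phi_\sigma(0))\le(1-2^{-j-2})L(2\tau)<L(\tau/4).$$

On the other hand, every $h\in\mathcal H_\sigma$ with $\|h\|^2\le\tau/4$ has $J(h)\ge L(\tau/4)$. Hence every RKDE satisfies $\|g\|^2>\tau/4$. Inequality (4) with $M=\sqrt\tau$ now gives $\liminf_n\|g-f\|_1\ge\beta/4$. ■

**Proof of Lemma 7** Choose a smooth compactly supported pdf $f$ with $\max f=4$ and $\|f\|_2<1/(4A)$. A narrow bump of height 4, together with a disjoint wide and low bump, will do. Fix a ball $B^+$ on which $0<f<1/4$ and a ball $B^-$ on which $f>3$.

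Take $\gamma$ and $t_j$ from Lemma 4(iv). Define the bandwidth by $\tau=t_j+3$, where $j=j(n)\to\infty$ so slowly that $\tau\le\sqrt n$ for large $n$. This sequence is admissible.

We have $\mathbb E\|m-\bar f_\sigma\|\le\sqrt{\tau/n}$. By McDiarmid's inequality, $\|m-\bar f_\sigma\|$ exceeds its mean by more than $t$ with probability at most $e^{-nt^2/(2\tau)}$, which is summable in $n$. Combining this with $\|\bar f_\sigma\|\le\|f\|_2$ and (2), we find that almost surely

$$\limsup_n\|m\|<\frac1{4A}\qquad\text{and}\qquad\|m-f\|_1\to0.$$

Fix a sample path with these properties. For large $n$, Lemma 5 applies and gives $\|g\|<1$. Hence

$$t_j+3\le S<t_j+4.\tag{10}$$

Suppose that $\|g-f\|_1\to0$ along a subsequence, for some choice of RKDEs. Let $\nu_n$ put mass $\alpha_i$ at $X_i$, so that $g=K_\sigma*\nu_n$. Both $K_\sigma*\nu_n$ and $K_\sigma*\mu_n$ converge to $f$ in $L^1$, and $\sigma\to0$. It follows that $\nu_n$ and $\mu_n$ both converge weakly to $\mu$.

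Let $G=\{|g-f|\le1/2\}$. Lemmas 1 and 2, with $h=g-f$, show that $\nu_n(G)\to1$ and $\mu_n(G)\to1$. Since $\mu(B^\pm)>0$ and the boundaries of these balls are $\mu$-null,

$$\frac{\nu_n(B^+\cap G)}{\mu_n(B^+\cap G)}\to1\qquad\text{and}\qquad\frac{\nu_n(B^-\cap G)}{\mu_n(B^-\cap G)}\to1.\tag{11}$$

These ratios are the averages of $n\alpha_i$ over the sample points in $B^+\cap G$ and $B^-\cap G$, respectively.

If $X_i\in B^+\cap G$, then $0\le g(X_i)<3/4$, and (10) gives $s_i\in(t_j+1,t_j+7)$. If $X_i\in B^-\cap G$, then $5/2<g(X_i)\le9/2$, and (10) gives $s_i\in(t_j-7,t_j)$. By Lemmas 4(iv) and 5(ii), every weight in one of the two groups is at least $1+\gamma$ times every weight in the other. This contradicts (11). ■

**Proof of Lemma 9** If $\delta>\delta_0$, the first claim follows from $\|g-m\|_1\le2$. So assume that Lemma 5 applies. Put $y_i=g(X_i)/\tau$, and let $\bar y$ be their average. Lemma 5(iii) and the Cauchy–Schwarz inequality give

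$$0\le y_i\le4A\sqrt\delta,\qquad\bar y\le4A\delta,\qquad1\le S/\tau\le1+16A^2\delta.$$

By (C3), $sW'(s)/W(s)\to p/2-1$. The mean value theorem gives, uniformly in $i$ and in the data as $\tau\to\infty$,

$$\log v_i=\Big(\frac p2-1+o(1)\Big)\log\frac{s_i}S,\qquad\text{where}\quad\frac{s_i}S=1-\frac{2\tau y_i}S\in[1/5,1].\tag{12}$$

Thus $|v_i-1|\le Cy_i$, and (5) yields $\|g-m\|_1\le2C\bar y\le8AC\delta$.

For the second claim, let $o(1)$ denote quantities that tend to zero with $\max(\delta,1/\tau)$, uniformly in $i$ and in the data. Then $y_i=o(1)$, and (12) gives $v_i=1+(2-p+o(1))y_i$. Consequently

$$n\alpha_i-1=\frac{v_i-\bar v}{\bar v}=(2-p)(y_i-\bar y)+o(1)(y_i+\bar y).$$

In particular $n\alpha_i=1+o(1)$. Since the kernel is nonnegative, it follows that $\tau y_i=(1+o(1))m(X_i)$ and $\tau\bar y=(1+o(1))\|m\|^2$. Therefore

$$\tau(n\alpha_i-1)=(2-p)\big(m(X_i)-\|m\|^2\big)+o(1)\big(m(X_i)+\|m\|^2\big).$$

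Multiply by $\Phi_\sigma(X_i)/n$ and sum over $i$. Because $\frac1n\sum_im(X_i)=\|m\|^2$, the remainder has $L^1$ norm $o(1)\|m\|^2$. This proves (6). ■

## References

L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 11(3):896–904, 1983.

L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

P. Humbert, B. Le Bars, L. Minvielle, and N. Vayatis. Robust kernel density estimation with median-of-means principle. arXiv:2006.16590, 2020.

J. Kim and C. Scott. Robust kernel density estimation. *Journal of Machine Learning Research*, 13:2529–2565, 2012.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

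J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

R. A. Vandermeulen and C. D. Scott. Consistency of robust kernel density estimators. In *Conference on Learning Theory*, PMLR 30:568–591, 2013.

R. A. Vandermeulen and C. D. Scott. Robust kernel density estimation by scaling and projection in Hilbert space. In *Advances in Neural Information Processing Systems 27*, pages 433–441, 2014.
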